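# A NONDEGENERATE EULER–LAGRANGE INCLUSION WITH LOCALLY FINITE MULTIPLIERS FOR STATE CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euler–Lagrange inclusion (ELI) for state constrained control problems is satisfied by every admissible process when an endpoint is fixed on the boundary of the state constraint. Under a Slater-type qualification at such endpoints, we prove a nondegenerate ELI, with the Weierstrass condition, for nonconvex Lipschitz problems with measurable time dependence. Its multipliers may be unbounded near those endpoints.

The qualification follows from the usual inward pointing condition if the extended velocities involved are bounded and the constraint function is semismooth, so corners are allowed. In that case the multipliers grow at most like $t^{-\kappa}$ with $\kappa<1$, and they are bounded if the extended velocity sets are Dini continuous in time. Linear examples show that every such exponent occurs and that no concave modulus violating the Dini condition ensures boundedness. For a class of convex problems the conditions are necessary and sufficient.

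**Key words:** Optimal control, state constraints, Euler–Lagrange inclusion, nondegeneracy, nonsmooth analysis.

*Mathematics Subject Classification.* 49K15.

## 1. Introduction

This paper concerns the problem

$$
(P)\qquad
\begin{aligned}
&\text{Minimize}\quad \int_0^1L(t,x(t),u(t))\,dt+g(x(0),x(1))\\
&\text{subject to}\quad \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\
&\qquad x(0)\in C_0,\quad x(1)\in C_1,\quad h(t,x(t))\le0\ \text{ for all }t\in[0,1].
\end{aligned}
$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $h$ is scalar. Several state constraints are combined by taking their maximum. A pair $(x,u)$ is an *admissible process* if $x$ is absolutely continuous, $u$ is measurable, the constraints hold and the running cost is integrable.

Put $H_\lambda(t,x,q,u)=q\cdot f(t,x,u)-\lambda L(t,x,u)$. De Pinho, Ferreira and Fontes [1, Theorem 3.1], extending [2], showed that a local minimizer $(\bar x,\bar u)$ satisfies the ELI

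$$
(-\dot p(t),\dot{\bar x}(t),\xi(t))\in\operatorname{co}\partial H_\lambda(t,\bar x(t),q(t),\bar u(t)),\qquad \xi(t)\in\operatorname{co}N_{U(t)}(\bar u(t)).\tag{1.1}
$$

Here $dq=\dot p\,dt+\gamma\,d\mu$, where $\gamma$ is a generalized gradient of $h$ and $\mu$ is a finite measure carried by the contact times. Their convexity assumption was removed in [3], and the Weierstrass condition was added in [4, 5].

These results say nothing when $C_0=\{x_0\}$ and $x_0$ is on the boundary of the state constraint. Every admissible process then satisfies them with $\lambda=0$, $\mu=\delta_0$ and $q=0$ on $(0,1]$. Three kinds of remedy are known for this degeneracy of the maximum principle.

- An inward pointing condition can be combined with Lipschitz dependence on time [6], or with bounded variation in time [7].
- For measurable time dependence one can use linear distance estimates [8]. These hold for one smooth constraint, but they fail at corners, even for continuous time dependence [9, 10].
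- One can assume that some control does strictly better than the optimal one against all constraint gradients near $x_0$ [11, 12].

See also [13], and [14] for constraints of higher order. These works seek a finite measure $\mu$. We show that this cannot succeed in general. There are linear problems with two state constraints, continuous coefficients and the inward pointing condition for which every finite multiplier is degenerate (Proposition 6.1).

We therefore ask only that $\mu$ be finite away from the degenerate endpoints, and obtain the following.

1. **Nondegeneracy** (Theorem 3.1). The ELI and the Weierstrass condition hold with multipliers that are nontrivial on $(0,1)$, under a qualification CQ at each degenerate endpoint. CQ covers the inward pointing condition for semismooth $h$, and its analogue for smooth systems with constraints of any orders, both with bounded extended velocities along the two controls involved. It also covers convex problems with a trajectory that is strictly feasible for small $t>0$.
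2. **Growth** (Theorem 3.2). In the first of these cases the multipliers are $O(t^{-\kappa})$ for some $\kappa<1$. They are bounded under an averaged Dini condition, which includes Hölder continuity as well as bounded variation in time. Both statements are sharp.
3. **Normality and sufficiency** (Corollaries 3.1 and 4.1). For a fixed initial state, a free final state and finitely many $C^1$ constraints, inward pointing at all contact times gives $\lambda=1$. For convex problems of this kind with bounded velocities, the conditions characterize the minimizers.

If neither endpoint is degenerate, Theorem 3.1 needs no qualification and reduces to the known strengthening of [1, Theorem 3.1]. Otherwise the conclusion of [1] holds trivially, whereas ours excludes the trivial multipliers.

The device of restricting the controls on a short initial interval, so that the state constraint can be dropped there, comes from [11, 12]. The growth estimates rest on a monotonicity formula for $q(t)\cdot(\bar x(t)-x_0)/t$, which takes the place of the regularity of the Hamiltonian used in [6, 7]. Our sharpness example adapts the zigzag trajectories of [9]. Unbounded costates have been used before for a different reason, namely non-Lipschitz dynamics [15].

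## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball and $d(\cdot,A)$ for the distance to a set $A$. The indicator function of $A$ is $\Psi_A$, its limiting normal cone is $N_A$, and $\partial$ is the limiting subdifferential. For the calculus of these objects see [16, 17].

We use the following standard scalarization rule. Let $A$ be closed and let $\Phi$ be Lipschitz near $s\in A$. If $(a,b)$ is a limiting normal to $\{(s',\Phi(s')):s'\in A\}$ at $(s,\Phi(s))$, then

$$
a\in\partial(-b\cdot\Phi+\Psi_A)(s)\subset\partial(-b\cdot\Phi)(s)+N_A(s).\tag{2.1}
$$

A *control* is a measurable selection of $U$. An admissible process $(\bar x,\bar u)$ is a *local minimizer* if it is optimal among the admissible processes whose state lies in some $W^{1,1}$ neighbourhood of $\bar x$. Put $x_0=\bar x(0)$, and call $\mathbf f=(f,L)$ the *extended velocity*. For some $\varepsilon>0$ we assume:

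**H1:** $\mathbf f$ is $\mathcal L\times\mathcal B$ measurable. There is $K\in L^1$ such that, for a.e. $t$, the map $\mathbf f(t,\cdot,\cdot)$ is continuous and $K(t)$-Lipschitz in $x$ on $(\bar x(t)+\varepsilon\mathbb B)\times U(t)$, and is $K(t)$-Lipschitz in $(x,u)$ on $(\bar x(t)+\varepsilon\mathbb B)\times(\bar u(t)+\varepsilon\mathbb B)$.

**H2:** $U$ has closed values and an $\mathcal L\times\mathcal B$ measurable graph.

**H3:** $C_0,C_1$ are closed, and $g$ is Lipschitz near $(\bar x(0),\bar x(1))$.

**H4:** On the tube $|x-\bar x(t)|\le\varepsilon$, the function $h$ is upper semicontinuous, and is Lipschitz in $x$ uniformly in $t$.

The weak local minimizers of [1] are covered by replacing $U(t)$ with $U(t)\cap(\bar u(t)+\varepsilon\mathbb B)$ in all hypotheses and conclusions. This leaves (1.1) unchanged.

The hybrid subdifferential is

$$
\partial_x^>h(t,x)=\operatorname{co}\{\lim\gamma_i:\ \gamma_i\in\partial_xh(t_i,x_i),\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.
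$$

It is bounded, has closed graph, and is empty where $h<0$. It is contained in the set $\bar\partial h$ of [1]. We also set

$$
\mathcal E(t,q,\lambda)=\operatorname{co}\big\{\pi:\ (\pi,0)\in\partial_{x,u}\big[-H_\lambda(t,x,q,u)+\Psi_{U(t)}(u)\big](\bar x(t),\bar u(t))\big\}.
$$

This set is bounded by $K(t)(\lambda+|q|)$. It has closed graph in $(q,\lambda)$, because a small change of $(q,\lambda)$ adds a function of small Lipschitz rank to the bracket.

**Definition 2.1.** A *multiplier on an interval* $J\subset[0,1]$ consists of a number $\lambda\ge0$, a nonnegative Borel measure $\mu$ on $J$, a Borel function $\gamma$, and functions $q,\dot p$. We require that $\mu$ be finite and $\dot p$ integrable on compact subsets of $J$, and that

$$
q(t)-q(s)=\int_s^t\dot p+\int_{[s,t)}\gamma\,d\mu\qquad(s<t\text{ in }J),\tag{2.2}
$$

$$
\dot p(t)\in\mathcal E(t,q(t),\lambda)\quad\text{a.e.},\tag{2.3}
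$$

$$
H_\lambda(t,\bar x(t),q(t),\bar u(t))=\max_{u\in U(t)}H_\lambda(t,\bar x(t),q(t),u)\quad\text{a.e.},\tag{2.4}
$$

$$
\gamma(t)\in\partial_x^>h(t,\bar x(t))\quad\mu\text{-a.e.}\tag{2.5}
$$

We put $q(t+)=q(t)+\gamma(t)\mu(\{t\})$. The multiplier is *nonzero* if $(\lambda,q,\mu)\ne0$.

By the sum rule and measurable selection, (2.3) implies (1.1) with $|\xi|\le K(\lambda+|q|)$. By (2.5), $\mu$ is carried by the contact times.

Let $\mathcal A(t)$ be the set of $x$-blocks of the matrices in the Clarke generalized Jacobian of $f(t,\cdot,\cdot)$ at $(\bar x(t),\bar u(t))$. For some measurable selection $A$ of $\mathcal A$, (2.3) gives

$$
|\dot p+A^Tq|\le\lambda K,\qquad|\dot p|\le K(\lambda+|q|)\quad\text{a.e.}\tag{2.6}
$$

Gronwall's inequality then yields a constant $C$, depending only on the data, such that

$$
|q(t')|\le C\big(\lambda+|q(t'')|+\mu([s,t))\big)\qquad\text{for }t',t''\in[s,t]\subset J.\tag{2.7}
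$$

Our starting point is the following known result (compare [4, 5]).

**Proposition 2.1.** *Under H1–H4, a local minimizer has a nonzero multiplier on $[0,1]$ such that, for some $(\zeta_0,\zeta_1)\in\partial g(\bar x(0),\bar x(1))$,*

$$
q(0)-\lambda\zeta_0\in N_{C_0}(\bar x(0)),\tag{2.8}
$$

$$
-q(1+)-\lambda\zeta_1\in N_{C_1}(\bar x(1)).\tag{2.9}
$$

*Proof.* We use the theorem of Vinter and Zheng [18], in the form [17, Theorem 10.3.1]. It concerns a $W^{1,1}$ local minimizer $\bar y$ of an endpoint cost subject to $\dot y\in F(t,y)$, with cost and constraints as in H3 and H4. It applies if $F$ is measurable, has nonempty values and closed graph in $y$, and is integrably Lipschitz in $y$ near $\bar y$. It gives $(\lambda,q,\mu)\neq0$ satisfying (2.2), (2.5), (2.8), (2.9) and, a.e.,

$$
\dot p\in\operatorname{co}\{\pi:(\pi,q)\in N_{\operatorname{Gr}F(t,\cdot)}(\bar y,\dot{\bar y})\},\qquad q\cdot\dot{\bar y}=\max_{v\in F(t,\bar y)}q\cdot v.
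$$

Take $y=(x,y_1,y_2)$ and $F=\{(f(t,x,u),L(t,x,u),u-\bar u(t)):u\in U(t)\}$, with $x$ projected onto the tube. Let $y_1,y_2$ start at zero and be free at $t=1$, and let the cost be $g+y_1(1)$. The last component records $u$, so the graph is closed. The costates of $y_1,y_2$ are the constants $-\lambda$ and $0$. Now (2.1) gives (2.3), and the maximum condition is (2.4). □

**Definition 2.2.** The endpoint $i\in\{0,1\}$ is *degenerate* if $-\gamma\in N_{C_i}(\bar x(i))$ for some $\gamma\in\partial_x^>h(i,\bar x(i))$.

If $i$ is degenerate, the conclusions of Proposition 2.1 and of [1, Theorem 3.1] hold with $\lambda=0$, $\mu=\delta_i$ and $q=0$ on $(0,1)$, whether or not the process is optimal.

## 3. Main Results

We state the additional hypotheses at the endpoint $0$. At the endpoint $1$ they refer to the time-reversed problem, whose dynamics are $-f(1-t,x,u)$. Reversal takes multipliers to multipliers, with $q(t)$ replaced by $-q((1-t)+)$.

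Given a control $\hat u$, put

$$
\Delta(t,x)=\mathbf f(t,x,\hat u(t))-\mathbf f(t,x,\bar u(t)),
$$

and let $\Delta f$ be its first $n$ components. On an interval $[0,\tau]$, let $\tilde x^{z,v}$ solve

$$
\dot x=f(t,x,\bar u(t))+v\,\Delta f(t,x),\qquad x(0)=z.
$$

Let $\mathcal Y$ be the set of solutions of $\dot y=A(t)y+\Delta f(t,\bar x(t))$, $y(0)=0$, as $A$ ranges over the measurable selections of $\mathcal A$.

**CQ:** There are $\tau\in(0,\frac12)$, $\bar v\in(0,1]$, a control $\hat u$ with $\Delta(\cdot,\bar x(\cdot))\in L^1(0,\tau)$, a continuous function $\phi:(0,\tau]\to(0,1]$, and a closed set $S$ with

$$
x_0\in S\subset S_0:=\{z\in C_0:h(0,z)\le0\},
$$

such that the following hold for $0<t\le\tau$, where $Z=\{(z,v):z\in S,\ 0\le v\le\bar v,\ |z-x_0|\le\bar v\,v\}$.

- (a) $h(t,x)\le0$ whenever $(z,v)\in Z$ and $|x-\tilde x^{z,v}(t)|\le v\phi(t)$.
- (b) $\gamma\cdot y(t)\le-\phi(t)$ for all $y\in\mathcal Y$ and $\gamma\in\partial_x^>h(t,\bar x(t))$.

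We always take $\bar v$ so small that these arcs stay inside the tube. The weakest form of CQ has $S=\{x_0\}$, and larger sets serve only to obtain transversality conditions. The margin $\phi$ may vanish at $0$ at any rate.

**Theorem 3.1.** *Let $(\bar x,\bar u)$ be a local minimizer for (P). Assume H1–H4, and assume CQ at each degenerate endpoint. Let $J$ be $[0,1]$ with the degenerate endpoints removed. Then there are a multiplier on $J$ and $(\zeta_0,\zeta_1)\in\partial g(\bar x(0),\bar x(1))$ such that*

$$
\lambda+\mu((0,1))+\sup_{0<t<1}|q(t)|>0.\tag{3.1}
$$

*If $0\in J$ then (2.8) holds, and otherwise $\int_{(0,\tau)}\phi\,d\mu<\infty$. The same alternative holds at the endpoint $1$, with (2.9).*

*If moreover $0\notin\partial_x^>h(t,\bar x(t))$ for $0<t<1$, then $\lambda+\operatorname{meas}\{t:q(t)\ne0\}>0$.*

We next give conditions that imply CQ. In both IP and SIP below it is understood that $h(0,x_0)=0$, that $\delta>0$, and that $\hat u$ is a control for which $\mathbf f(t,\bar x(t),\bar u(t))$ and $\mathbf f(t,\bar x(t),\hat u(t))$ are essentially bounded near $t=0$. We write $\hat f(t)=f(t,\bar x(t),\hat u(t))$. For $t>0$, the set $\partial^>h(t,x)\subset\mathbb R\times\mathbb R^n$ is defined like $\partial_x^>h$, using subgradients in $(t,x)$.

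**IP:** $h$ is Lipschitz in $(t,x)$ near $(0,x_0)$. Uniformly for $(\gamma^0,\gamma)\in\partial^>h(t,x)$, with $t>0$ and $(t,x)$ near $(0,x_0)$,

$$
\gamma^0+\gamma\cdot\hat f(s)\le-\delta\quad\text{for a.e. }s\in[0,\delta],\tag{3.2}
$$

$$
\gamma^0t+\gamma\cdot(x-x_0)\ge-o(t+|x-x_0|).\tag{3.3}
$$

Condition (3.2) is the usual inward pointing condition, and makes no comparison with the optimal velocity. By separability, its null set can be chosen independently of $(\gamma^0,\gamma)$.

Condition (3.3) holds if $h$ is semismooth at $(0,x_0)$. Indeed, its left side is then $h(t,x)+o(t+|x-x_0|)$, and $h\ge0$ wherever $\partial^>h\neq\emptyset$. This covers maxima of finitely many $C^1$ functions, convex functions, and Lipschitz semialgebraic functions [19].

For smooth constraints of any order, put $D_u=\partial_t+f(t,x,u)\cdot\nabla_x$.

**SIP:** $K$ is bounded near $0$. Near $(0,x_0)$, $h$ is the maximum of finitely many functions $h_j$ with $h_j(0,x_0)=0$. For each $j$ there are an order $r_j\ge1$ and $C^{1,1}$ functions $h_j^0=h_j,\dots,h_j^{r_j-1}$ of $(t,x)$ such that, for a.e. small $t$ and all $x$ near $x_0$,

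$$
D_uh_j^i=h_j^{i+1}\quad(i<r_j-1,\ u\in U(t)),\qquad D_{\hat u(t)}h_j^{r_j-1}(t,\bar x(t))\le-\delta.
$$

If some $r_j>1$, we also assume that $f(t,\cdot,\cdot)$ is $C^1$.

When all $r_j=1$, SIP implies IP with a smaller $\delta$.

**Proposition 3.1.** *Under H1–H4, CQ holds with $S=\{x_0\}$ and a small constant $c>0$ in each of the following cases.*

1. *IP holds. Here $\phi(t)=ct$.*
2. *SIP holds. Here $\phi(t)=ct^{\max r_j}$. If all $r_j=1$, one may also take for $S$ a closed neighbourhood of $x_0$ in $S_0$.*
3. *$f=A(t)x+b(t,u)$, the function $h$ is continuous and convex in $x$, and some trajectory $\hat x$ from $x_0$ with integrable running cost has $h(t,\hat x(t))<0$ for all small $t>0$. Here $\phi(t)=c|h(t,\hat x(t))|$.*

Under IP we can estimate the multipliers. Let $\omega$ be a bounded measurable function such that, for a.e. small $t$,

$$
d\Big(\frac1t\int_0^t\mathbf f(s,\bar x(s),\bar u(s))\,ds,\ \operatorname{co}\mathbf f(t,\bar x(t),U(t))\Big)\le\omega(t).\tag{3.4}
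$$

A large constant always qualifies.

**Theorem 3.2.** *In Theorem 3.1, suppose that $0$ is degenerate and that CQ is supplied there by IP. The multiplier can be chosen with the following further properties.*

1. *There are $\sigma>0$, $\kappa\in(0,1)$ and $C$ such that, for $0<t<\sigma$,*
$$
|q(t)|+\mu([t,\sigma))\le C\min\Big\{t^{-\kappa},\ \exp\Big(C\int_t^\sigma\frac{\omega(s)}s\,ds\Big)\Big\}.\tag{3.5}
$$
2. *If $\int_0^\sigma\omega(s)s^{-1}ds<\infty$, it extends to a multiplier on $J\cup\{0\}$.*
3. *If SIP holds with all $r_j=1$, and $\Gamma$ is the convex cone generated by the vectors $\nabla_xh_j(0,x_0)$, then*
$$
d\big(q(t)-\lambda\zeta_0,\ N_{S_0}(x_0)+\Gamma\big)\le Ct^{1-\kappa}\qquad(0<t<\sigma).\tag{3.6}
$$
*If the condition in part 2 also holds, then $q(0)-\lambda\zeta_0\in N_{S_0}(x_0)$.*

*Under the corresponding hypotheses at the endpoint $1$, the same multiplier has the corresponding properties there.*

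The condition in part 2 can be checked on the data. Put $V(t)=\operatorname{co}\mathbf f(t,x_0,U(t))$, and suppose that $V(s)\subset V(t)+\beta(s,t)\mathbb B$ for small $s<t$. By H1 and convexity, the distance in (3.4) is at most

$$
\frac1t\int_0^t\big(\beta(s,t)+CsK(s)\big)\,ds+CtK(t).
$$

The terms containing $K$ are integrable against $dt/t$, by Fubini's theorem. Part 2 therefore applies in two cases.

- *Dini continuity:* $\beta(s,t)=\varpi(t)$ with $\int_0^1\varpi(t)t^{-1}dt<\infty$. This includes every Hölder modulus.
- *Bounded variation:* $\beta(s,t)=\psi(t)-\psi(s)$ with $\psi$ bounded and nondecreasing. Here $t^{-2}\int_0^t\beta(s,t)\,ds$ is the derivative of the bounded function $t^{-1}\int_0^t\psi$.

**Corollary 3.1.** *Let $(\bar x,\bar u)$ be a local minimizer satisfying H1–H4, with $C_0=\{x_0\}$, $C_1=\mathbb R^n$, and $h$ the maximum of finitely many $C^1$ functions $h_j$. Suppose that for each contact time $t_*$ there are $\delta>0$ and a control $\hat u$ such that, a.e. near $t_*$, $\mathbf f$ is bounded along $(\bar x,\bar u)$ and $(\bar x,\hat u)$, and*

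$$
D_{\hat u(t)}h_j(t,\bar x(t))\le-\delta\quad\text{for all }j\text{ active at }t_*.
$$

*Then there is a multiplier on $(0,1]$ with $\lambda=1$ that satisfies (2.9) and $|q(t)|\le Ct^{-\kappa}$ for some $\kappa<1$.*

To illustrate Theorem 3.1, take an example usually attributed to Dubovitskii:

$$
(P1)\qquad\text{Minimize }x_2(1)\ \text{ subject to }\ \dot x=(tu,u),\quad|u|\le1,\quad x(0)=0,\quad x_1(t)\ge0.
$$

The zero process is optimal, since $x_2(1)=x_1(1)+\int_0^1t^{-2}x_1\,dt$. Conditions (1.1) and (2.9) force $q(t)=\lambda(1/t,-1)$ on $(0,1]$, so every finite multiplier is degenerate. Proposition 3.1(3) applies with $\hat u=1$. The multiplier of Theorem 3.1 is, up to scaling, $\lambda=1$ and $\mu=t^{-2}dt+\delta_1$.

## 4. Sufficiency for Convex Problems

The sufficiency property of [1, Proposition 4.1] survives, provided the boundary term at $t=0$ is controlled. Let (CP) be the case of (P) in which $C_0=\{x_0\}$, $f=A(t)x+B(t)u$, the function $h$ is continuous, and $U(t)$, $C_1$, $g$, $L(t,\cdot,\cdot)$ and $h(t,\cdot)$ are convex. We keep H1–H4.

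**Definition 4.1.** An admissible process is a *normal extremal* if it has a multiplier on $(0,1]$ with $\lambda=1$ that satisfies (2.9) for some $(\zeta_0,\zeta_1)\in\partial g(\bar x(0),\bar x(1))$.

**Proposition 4.1.** *A normal extremal $(\bar x,\bar u)$ of (CP) costs no more than any admissible process $(x,u)$ for which $\liminf_{t\downarrow0}q(t)\cdot(x(t)-\bar x(t))\le0$.*

*Proof.* Put $e=x-\bar x$. The function in the definition of $\mathcal E$ is convex, so (2.3) gives

$$
\dot p\cdot e+q\cdot\dot e\le L(t,x,u)-L(t,\bar x,\bar u)\quad\text{a.e.}
$$

By (2.5) and convexity, $\gamma\cdot e\le h(t,x(t))\le0$ holds $\mu$-a.e. Integrating $d(q\cdot e)$ over $[t,1]$, we get

$$
\int_t^1\big(L(s,x,u)-L(s,\bar x,\bar u)\big)\,ds\ge q(1+)\cdot e(1)-q(t)\cdot e(t).
$$

By (2.9), $g(x_0,x(1))-g(x_0,\bar x(1))\ge-q(1+)\cdot e(1)$. Add the two inequalities and let $t\downarrow0$ along a suitable sequence. □

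**Corollary 4.1.** *Let an admissible process of (CP) satisfy the hypotheses of Corollary 3.1 other than optimality. Suppose that $f(t,x_0,U(t))$ is bounded uniformly for small $t$. Then the process is a minimizer if and only if it is a normal extremal with $tq(t)\to0$ as $t\downarrow0$.*

*Proof.* Necessity is Corollary 3.1. Conversely, Gronwall's inequality gives $x(t)-x_0=O(t)$ for every admissible trajectory, so Proposition 4.1 applies. □

## 5. Proof of the Main Results

Steps 1–4 prove Theorem 3.1. Steps 5, 6 and 7 prove Proposition 3.1, Theorem 3.2 and Corollary 3.1 respectively.

We describe the construction at a degenerate endpoint $0$. If $1$ is degenerate, the reversed construction is carried out there at the same time, with a common $\tau$. Nothing is changed at a nondegenerate endpoint. Put

$$
k(t)=1+K(t)+|\Delta(t,\bar x(t))|,\qquad\ell(\alpha)=\alpha+\int_0^\alpha|\Delta(t,\bar x(t))|\,dt.
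$$

Constants denoted by $C$ may change from line to line. They do not depend on the parameters $\alpha,\eta$ below or on the multipliers.

**Step 1:** We imitate the relaxed arcs $\tilde x^{z,v}$ by ordinary trajectories that obey the state constraint.

**Lemma 5.1.** *Assume CQ, and let $0<\alpha<\tau$ and $\eta>0$. There are controls $u^v$ on $[0,\alpha]$, with $u^0=\bar u$, and a neighbourhood $\mathcal N$ of $(x_0,0)$ in $\mathbb R^n\times[0,1]$ with the following properties. Here $x^{z,v}$ is the trajectory of $u^v$ starting at $z$.*

1. *For $(z,v),(z',v')\in\mathcal N$,*
$$
\int_0^\alpha|\mathbf f(t,x^{z,v},u^v)-\mathbf f(t,x^{z',v'},u^{v'})|\,dt\le C|z-z'|\int_0^\alpha K+C\ell(\alpha)|v-v'|.\tag{5.1}
$$
2. *For $(z,v)\in Z\cap\mathcal N$, we have $h(t,x^{z,v}(t))\le0$ on $[0,\alpha]$.*
3. *For $(z,v),(z,v')\in\mathcal N$ with $v\ne v'$, the quotient $(x^{z,v}(\alpha)-x^{z,v'}(\alpha))/(v-v')$ is within $\eta$ of $y(\alpha)$ for some $y\in\mathcal Y$.*

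*Proof.* Put $\rho(t)=c\min\{\eta,\min_{[t,\alpha]}\phi\}$, where $c>0$ is small. This function is positive and nondecreasing on $(0,\alpha]$. Partition $(0,\alpha]$ into intervals $I_j=(s_{j+1},s_j]$, with $s_j\downarrow0$, such that $\int_{I_j}k\le\rho(s_{j+1})$.

For $\theta\in Z$ put $b_\theta(t)=\Delta f(t,\tilde x^\theta(t))$, so that $|b_\theta|\le Ck$. Since $Z$ is compact, there is a finite set $Z_j\subset Z$ such that every $\tilde x^\theta$ is uniformly within $\rho(s_{j+1})$ of some $\tilde x^{\theta'}$ with $\theta'\in Z_j$.

Repeated bisection by Lyapunov's convexity theorem, on each $I_j$, gives an increasing family of measurable sets $E_v\subset(0,\alpha]$, $0\le v\le1$, with $E_0=\emptyset$ and

$$
\int_{E_v\cap I_j}w=v\int_{I_j}w\qquad\text{for }w=1,\ K,\ |\Delta(\cdot,\bar x)|,\ b_{\theta'}\quad(\theta'\in Z_j).
$$

Let $u^v=\hat u$ on $E_v$ and $u^v=\bar u$ elsewhere.

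For $v>v'$ put $\chi=1_{E_v\setminus E_{v'}}-(v-v')$. Then $\int_{I_j}|\chi|k\le2(v-v')\int_{I_j}k$. Comparing $b_\theta$ with $b_{\theta'}$, for which $\int_{I_j}\chi b_{\theta'}=0$, we obtain

$$
\Big|\int_{I_j}\chi b_\theta\Big|\le4(v-v')\rho(s_{j+1})\int_{I_j}k.
$$

The integral of $|\chi b_\theta|$ over any part of $I_j$ is at most $C(v-v')\rho(s_{j+1})$. Summing over the intervals gives

$$
\Big|\int_0^t\chi b_\theta\Big|\le C(v-v')\rho(t)\qquad(\theta\in Z,\ 0<t\le\alpha).\tag{5.2}
$$

*Part 1.* Write $x=x^{z,v}$ and $x'=x^{z',v'}$. The integrand in (5.1) is at most $K|x-x'|+1_{E_v\triangle E_{v'}}|\Delta(t,x')|$. The integral of the second term is at most

$$
|v-v'|\Big(\int_0^\alpha|\Delta(t,\bar x)|\,dt+2\|x'-\bar x\|_\infty\int_0^\alpha K\Big).
$$

First take $x'=\bar x$. Gronwall's inequality shows that $x^{z,v}$ exists for $(z,v)$ near $(x_0,0)$, and tends uniformly to $\bar x$ as $(z,v)\to(x_0,0)$. Now shrink $\mathcal N$ so that the last parenthesis is at most $\ell(\alpha)$. Gronwall's inequality gives (5.1).

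*Part 2.* For $\theta=(z,v)\in Z$, the arc $\tilde x^\theta$ solves $\dot x=f(t,x,u^v)-(1_{E_v}-v)b_\theta$. Since $\rho$ is nondecreasing, (5.2) and Gronwall's inequality give, for small $c$,

$$
|x^\theta(t)-\tilde x^\theta(t)|\le Cv\rho(t)\le v\phi(t).
$$

Apply CQ(a) for $t>0$, and $S\subset S_0$ for $t=0$.

*Part 3.* It suffices to consider sequences $z_i\to x_0$ and $v_i>v_i'\ge0$ with $v_i\to0$. Let $x_i=x^{z_i,v_i}$, $x_i'=x^{z_i,v_i'}$ and $d_i=(x_i-x_i')/(v_i-v_i')$. The $d_i$ are uniformly bounded by (5.1), and

$$
\dot d_i=\frac{f(t,x_i,u^{v_i})-f(t,x_i',u^{v_i})}{v_i-v_i'}+\frac{1_{E_{v_i}\setminus E_{v_i'}}}{v_i-v_i'}\,\Delta f(t,x_i').
$$

For a.e. $t$ we have $u^{v_i}(t)=\bar u(t)$ for large $i$, since $\bigcap_{v>0}E_v$ is null. By the mean value theorem for generalized Jacobians and their upper semicontinuity [16, §2.6], the distance of the first term from $\mathcal A(t)d_i(t)$ tends to zero a.e. This distance is dominated by $CK$. Hence the first term equals $A_id_i+o(1)$ in $L^1$, for measurable selections $A_i$ of $\mathcal A$.

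By (5.2) with $\theta=(x_0,0)$, the primitive of the second term differs from $\int_0^t\Delta f(s,\bar x)\,ds$ by at most $C\rho(\alpha)+2\|x_i'-\bar x\|_\infty\int K$. Let $y_i\in\mathcal Y$ correspond to $A_i$. Then $|d_i(\alpha)-y_i(\alpha)|\le Cc\eta+o(1)$, which is less than $\eta$ for small $c$ and large $i$. □

**Step 2:** We apply Proposition 2.1 to a truncated problem.

Take $\eta=\alpha^2\min_{[\alpha,\tau]}\phi$. For $(z,w)$ near $(x_0,0)$ with $w\ge0$, put $v=w+|z-x_0|/\bar v$ and

$$
\Phi(z,w)=x^{z,v}(\alpha),\qquad G(z,w)=\int_0^\alpha L(t,x^{z,v},u^v)\,dt.
$$

Note that $(z,v)\in Z$ if $z\in S$. For $w<0$ put $G(z,w)=G(z,0)$ and $\Phi(z,w)=\Phi(z,0)+wy_*(\alpha)$, with a fixed $y_*\in\mathcal Y$. By (5.1), the maps $\Phi(z,w)-z$ and $G$ have Lipschitz rank $C\int_0^\alpha k$, and $G$ has rank $C\ell(\alpha)$ in $w$.

Let $(P_\alpha)$ be obtained from (P) as follows. Delete the time interval $[0,\alpha)$, and adjoin $z,w$ as constant states. Replace $x(0)$ by $z$ in $g$, and add $G(z,w)$ to the cost. Impose the initial constraint

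$$
x(\alpha)=\Phi(z,w),\qquad z\in S,\qquad w\ge0,
$$

with $(z,w)$ in a small closed ball about $(x_0,0)$. In the cost and in this constraint, $z$ and $w$ are evaluated at time $\alpha$.

By Lemma 5.1, an admissible process of $(P_\alpha)$ near $(\bar x,x_0,0)$ extends to an admissible process of (P) with the same cost, whose state is near $\bar x$ in $W^{1,1}$. So $((\bar x,x_0,0),\bar u)$ is a local minimizer of $(P_\alpha)$.

Apply Proposition 2.1. The costates of $z,w$ are constant, and they vanish because these states are free at the other end. We obtain a nonzero multiplier on the truncated interval, and $(\zeta_0,\zeta_1)\in\partial g(\bar x(0),\bar x(1))$. The usual transversality condition holds at a nondegenerate endpoint. At time $\alpha$, (2.1) and the sum rule give

$$
0\in(\lambda\zeta_0,0)+\lambda\partial G(x_0,0)+\partial(-q(\alpha)\cdot\Phi)(x_0,0)+N_S(x_0)\times(-\infty,0].
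$$

The $z$-component yields

$$
d\big(q(\alpha)-\lambda\zeta_0,N_S(x_0)\big)\le C(\lambda+|q(\alpha)|)\int_0^\alpha k.\tag{5.3}
$$

By Lemma 5.1(3), the difference quotients of $q(\alpha)\cdot\Phi$ in $w$ are at least $\inf_{y\in\mathcal Y}q(\alpha)\cdot y(\alpha)-\eta|q(\alpha)|$. The $w$-component therefore yields some $y\in\mathcal Y$ with

$$
q(\alpha)\cdot y(\alpha)\le C\lambda\ell(\alpha)+2\eta|q(\alpha)|.\tag{5.4}
$$

**Step 3:** We bound the measure in a weighted norm, uniformly in $\alpha$.

Keep $y$ on $[0,\alpha]$, and continue it on $[\alpha,\tau]$ using the selection $A$ of (2.6). It still belongs to $\mathcal Y$. By (2.4), $q\cdot\Delta f(t,\bar x)\le\lambda k$. Together with (2.6) and CQ(b), this gives

$$
d(q\cdot y)=\big[(\dot p+A^Tq)\cdot y+q\cdot\Delta f\big]dt+\gamma\cdot y\,d\mu\le C\lambda k\,dt-\phi\,d\mu.
$$

Integrate over $[\alpha,\tau)$, and use (5.4) and (2.7):

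$$
\int_{[\alpha,\tau)}\phi\,d\mu\le C(\lambda+|q(\tau)|)+C\eta\,\mu([\alpha,\tau)).
$$

By the choice of $\eta$, the last term is at most $C\alpha^2$ times the left side. For small $\alpha$ it follows that

$$
\int_{[\alpha,\tau)}\phi\,d\mu\le C(\lambda+|q(\tau)|).\tag{5.5}
$$

**Step 4:** We normalize away from the degenerate endpoints and let $\alpha\downarrow0$.

Index the multipliers by $\alpha$. Extend $\mu_\alpha$ and $\dot p_\alpha$ by zero to $[0,1]$, and extend $q_\alpha$ by (2.2). Let $J^*$ be $[0,1]$, with $[0,\tau)$ removed if $0$ is degenerate and $(1-\tau,1]$ removed if $1$ is degenerate. We may scale so that

$$
\lambda_\alpha+|q_\alpha(1/2)|+\mu_\alpha(J^*)=1.\tag{5.6}
$$

Indeed, if the left side vanished, (2.7) and (5.5) would make the whole multiplier zero.

The same estimates bound $\mu_\alpha$ and $q_\alpha$ on each compact subinterval of $J$, uniformly in $\alpha$. There the $\dot p_\alpha$ are dominated by a multiple of $K$. Pass to a sequence $\alpha\downarrow0$ along which $\lambda_\alpha$ and $(\zeta_{0,\alpha},\zeta_{1,\alpha})$ converge, and $\dot p_\alpha\to\dot p$ weakly in $L^1$ on compact subsets of $J$.

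The images of $\mu_\alpha$ under $t\mapsto(t,\gamma_\alpha(t))$ are carried by the bounded, closed graph of $t\mapsto\partial_x^>h(t,\bar x(t))$. Take a vague limit over $J$, disintegrate it in $t$, and take barycentres. Since the values are convex, this produces $\mu$ and $\gamma$ satisfying (2.5), with $\mu_\alpha\to\mu$ and $\gamma_\alpha\mu_\alpha\to\gamma\mu$ vaguely on $J$.

After a further extraction there is $q$ satisfying (2.2), with $q_\alpha(t)\to q(t)$ at every interior point that is not an atom of $\mu$. Also $q_\alpha(0)\to q(0)$ if $0\in J$, and $q_\alpha(1+)\to q(1+)$ if $1\in J$.

Condition (2.4) and the transversality conditions at nondegenerate endpoints pass to the limit. Condition (2.3) follows from Mazur's lemma, since $\mathcal E(t,\cdot,\cdot)$ is locally bounded, convex valued and has closed graph. Estimate (5.5) gives $\int_{(0,\tau)}\phi\,d\mu<\infty$.

Suppose that (3.1) fails. If $0\in J$, then $q(0)=-\gamma(0)\mu(\{0\})\in N_{C_0}(x_0)$, and Definition 2.2 forces $\mu(\{0\})=0$. Likewise $\mu(\{1\})=0$ if $1\in J$. Thus $\mu(J^*)=0$. As $J^*$ is compact, every term on the left of (5.6) tends to zero, a contradiction.

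Finally, suppose that $\lambda=0$ and $q=0$ a.e. Then $q=0$ on $(0,1)$ by left continuity, and $\gamma\mu=0$ there by (2.2) and (2.6). If $0\notin\partial_x^>h(t,\bar x(t))$ on $(0,1)$, this contradicts (3.1). Theorem 3.1 is proved. □

**Step 5:** We verify CQ in the three cases of Proposition 3.1.

*Case 1.* Put $Y(t)=\int_0^t\hat f-(\bar x(t)-x_0)$, which is $O(t)$. By Gronwall's inequality, uniformly in $y\in\mathcal Y$ and $v\in[0,1]$,

$$
y(t)=Y(t)+o(t),\qquad\tilde x^{x_0,v}(t)-\bar x(t)=v\big(Y(t)+o(t)\big).\tag{5.7}
$$

If $(\gamma^0,\gamma)\in\partial^>h(t,x^*)$ and $x^*-\bar x(t)=O(t)$, then (3.2) and (3.3) give

$$
\gamma\cdot Y(t)=\int_0^t(\gamma^0+\gamma\cdot\hat f)\,ds-\gamma^0t-\gamma\cdot(\bar x(t)-x_0)\le-\delta t+o(t)+C|x^*-\bar x(t)|.\tag{5.8}
$$

The set $\partial_x^>h$ lies in the projection of $\partial^>h$, by [16, Proposition 2.3.16]. Taking $x^*=\bar x(t)$ therefore proves (b).

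For (a), suppose that $|x-\tilde x^{x_0,v}(t)|\le vct$ and $h(t,x)>0$. Then $v>0$. Apply Lebourg's mean value theorem to the part of the segment from $\bar x(t)$ to $x$ that follows the last zero of $h(t,\cdot)$. It gives a point $x^*$ of the segment and $(\gamma^0,\gamma)\in\partial^>h(t,x^*)$ with $\gamma\cdot(x-\bar x(t))>0$. But (5.7) and (5.8) imply

$$
\gamma\cdot(x-\bar x(t))\le vt\big(-\delta+o(1)+C\bar v+Cc\big),
$$

which is negative for small $\tau,\bar v,c$. This proves (a).

*Case 2.* Fix $j$, write $r=r_j$, and put

$$
e(t)=h_j(t,\tilde x^{z,v}(t))-(1-v)h_j(t,\bar x(t)).
$$

For $(z,v)\in Z$ we have $|\tilde x^{z,v}(t)-\bar x(t)|\le Cv(\bar v+t)$. Differentiating $r$ times gives, for small $\tau$ and $\bar v$,

$$
e^{(r)}(t)\le-v\delta+C|\tilde x^{z,v}(t)-\bar x(t)|\le-v\delta/2\quad\text{a.e.}
$$

If $z=x_0$, the Taylor polynomial of $e$ at $0$ of degree $r-1$ is $vP$, where $P$ is that of $h_j(t,\bar x(t))$. By admissibility, $P$ is zero or its lowest nonzero coefficient is negative, so $P\le0$ for small $t\ge0$. If $r=1$ and $z\in S_0$, the Taylor polynomial of $e$ is $h_j(0,z)\le0$. In both situations

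$$
h_j(t,\tilde x^{z,v}(t))\le e(t)\le-\frac{v\delta t^r}{2\,r!},
$$

which proves (a).

If all $r_j=1$, then (b) follows from Case 1. Otherwise $\mathcal Y$ consists of the single arc $\partial_v\tilde x^{x_0,v}|_{v=0}$. For $j$ active at $t$, divide the last display by $v$ and let $v\downarrow0$. This gives (b), because $\partial_x^>h(t,\bar x(t))$ lies in the convex hull of the active gradients.

*Case 3.* Take for $\hat u$ the control of $\hat x$. Then $\mathcal Y=\{\hat x-\bar x\}$ and $\tilde x^{x_0,v}=\bar x+v(\hat x-\bar x)$. Convexity gives $h(t,\tilde x^{x_0,v})\le vh(t,\hat x)$, and $\gamma\cdot(\hat x-\bar x)\le h(t,\hat x)$ for $\gamma\in\partial_x^>h(t,\bar x(t))$. These imply (a) and (b). □

**Step 6:** We derive the monotonicity formula and prove Theorem 3.2.

Work with the multipliers of Step 2, normalized by (5.6), and omit the index $\alpha$. For part 3, take the larger set $S$ of Proposition 3.1(2). Let $\alpha<\sigma\le\tau$. Until $\sigma$ is fixed, $C$ is independent of $\sigma$, and $\epsilon$ denotes quantities that tend to zero with $\sigma$, uniformly in $\alpha$.

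Choose a bounded Borel function $\gamma^0$ with $(\gamma^0(t),\gamma(t))\in\partial^>h(t,\bar x(t))$ for $\mu$-a.e. $t<\sigma$. Put

$$
\nu=\lambda+|q(\sigma)|,\qquad M(t)=\nu+\mu([t,\sigma)),\qquad q^0(t)=-\int_{[t,\sigma)}\gamma^0\,d\mu.
$$

The function $M$ is nonincreasing, and constant on $[0,\alpha]$. By Fubini's theorem,

$$
I(t):=\int_0^tM=tM(t)+\int_{[\alpha,t)}s\,d\mu(s).\tag{5.9}
$$

By (2.6) and (2.7), we have $\lambda+|q^0|+|q|\le CM$ and $|q(t)+\int_{[t,\sigma)}\gamma\,d\mu|\le\nu+\epsilon M(t)$. Hence (3.2) gives, for a.e. $s\le\sigma$ and all $t\in[\alpha,\sigma]$,

$$
q^0(t)+q(t)\cdot\hat f(s)\ge(\delta-\epsilon)M(t)-C\nu.\tag{5.10}
$$

On $[\alpha,\sigma]$ define

$$
\mathcal H(t)=q^0(t)+H_\lambda(t,\bar x(t),q(t),\bar u(t)),
$$

$$
\Lambda(t)=tq^0(t)+q(t)\cdot(\bar x(t)-x_0)-\lambda\int_0^tL(s,\bar x,\bar u)\,ds.
$$

Then $|\Lambda(t)|\le CtM(t)$. The product rule and (3.3) give

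$$
\begin{aligned}
d\Lambda&=\big[\mathcal H+\dot p\cdot(\bar x-x_0)\big]dt+\big[\gamma^0t+\gamma\cdot(\bar x-x_0)\big]d\mu\\
&\ge(\mathcal H-CtKM)\,dt-\epsilon t\,d\mu.
\end{aligned}\tag{5.11}
$$

By (2.4) and (5.10), $\mathcal H\ge(\delta-\epsilon)M-C\nu$ a.e.

We have $\ell(\alpha)\le C\alpha$ and $\eta\le\alpha^2$. So (5.4) and (5.7) give $q(\alpha)\cdot Y(\alpha)\le\alpha(C\nu+\epsilon M(\alpha))$. With (5.10), this yields

$$
\Lambda(\alpha)=\int_0^\alpha\big(q^0(\alpha)+q(\alpha)\cdot\hat f-\lambda L(s,\bar x,\bar u)\big)ds-q(\alpha)\cdot Y(\alpha)\ge(\delta-\epsilon)I(\alpha)-C\nu\alpha.
$$

Now integrate (5.11) over $[\alpha,t)$. By (5.9), both $sM(s)$, for $s\le t$, and $\int_{[\alpha,t)}s\,d\mu$ are at most $I(t)$. The error terms are therefore at most $\epsilon I(t)$. Fix $\sigma$ so small that all the quantities $\epsilon$, including their accumulated sum, are below $\delta/4$. Then

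$$
\Lambda(t)\ge\tfrac\delta2I(t)-C\nu t\ge t\big(\tfrac\delta2M(t)-C\nu\big).\tag{5.12}
$$

*The power bound.* Since $\Lambda\le CtM$ and $\nu\le M$, (5.12) gives $I(t)\le C_*tM(t)$ on $[\alpha,\sigma]$, for some $C_*>1$. As $\dot I=M$, the function $t^{-1/C_*}I(t)$ is nondecreasing there. Also $I(\sigma)\le C_*\sigma\nu$. With $\kappa=1-1/C_*$ we obtain

$$
tM(t)\le I(t)\le C_*\sigma^\kappa\nu\,t^{1-\kappa}\qquad(\alpha\le t\le\sigma).\tag{5.13}
$$

*The Dini bound.* The quotient $\Lambda(t)/t$ is $q^0(t)$ plus the scalar product of $(q(t),-\lambda)$ with the average in (3.4). So (2.4) implies $\Lambda/t\le\mathcal H+C\omega M$ a.e. Inserting this in (5.11) gives the monotonicity formula

$$
d\Big(\frac\Lambda t\Big)\ge-C\Big(\frac\omega t+K\Big)M\,dt-\frac\delta4\,d\mu.
$$

Integrate over $[t,\sigma)$ and use (5.12):

$$
\frac\delta4M(t)\le C\nu+C\int_t^\sigma\Big(\frac{\omega(s)}s+K(s)\Big)M(s)\,ds.
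$$

Gronwall's inequality now yields

$$
M(t)\le C\nu\exp\Big(C\int_t^\sigma\frac{\omega(s)}s\,ds\Big)\qquad(\alpha\le t\le\sigma).\tag{5.14}
$$

*Passage to the limit.* For our fixed $\sigma$, Step 4 bounds $\nu$ uniformly in $\alpha$. So (5.13) and (5.14) give (3.5), first off the atoms of the limit measure and then everywhere by left continuity. This proves part 1.

Under the condition of part 2, (5.14) bounds $\mu_\alpha([0,\sigma))$ and $q_\alpha$ on $[0,\sigma]$ uniformly. The extraction in Step 4 can then be made on $J\cup\{0\}$, with $q(0)=\lim q_\alpha(\alpha)$. The normalization (5.6) and the proof of (3.1) are unaffected. This proves part 2.

In part 3, $k$ is bounded near $0$, and $d(\gamma(s),\Gamma)\le Cs$ for $\mu$-a.e. small $s$. From (5.3), (2.2), (2.6) and (5.9),

$$
d\big(q(t)-\lambda\zeta_0,N_{S_0}(x_0)+\Gamma\big)\le C\alpha M(\alpha)+C\int_\alpha^tM+C\int_{[\alpha,t)}s\,d\mu\le CI(t).
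$$

With (5.13), this gives (3.6) in the limit. Under the condition of part 2, the right side of (5.3) tends to zero, so $q(0)-\lambda\zeta_0\in N_{S_0}(x_0)$.

These estimates hold for every sufficiently small $\alpha$, so they can be used at both endpoints at once. □

**Step 7:** We prove Corollary 3.1 by the familiar argument at the last point of the support (compare [13]).

We claim that every multiplier on $(0,1]$ with $\lambda=0$ and $q(1+)=0$ is zero. By (2.7) it suffices to show that $\mu=0$. Suppose not, and let $t_*=\max\operatorname{supp}\mu>0$. Then $q(t_*+)=0$, and as $t\uparrow t_*$,

$$
q(t)=-\int_{[t,t_*]}\gamma\,d\mu+o(1)\,\mu([t,t_*]).
$$

Take the control $\hat u$ associated with $t_*$, and let $s<t_*$ be close to $t_*$. If $j$ is active at $r\in[s,t_*]$, it is active at $t_*$. By continuity of the gradients,

$$
\nabla_xh_j(r,\bar x(r))\cdot\int_s^r\Delta f(t,\bar x)\,dt\le-\tfrac\delta2(r-s)+h_j(s,\bar x(s))-h_j(r,\bar x(r))\le-\tfrac\delta2(r-s).
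$$

Condition (2.4) and Fubini's theorem now give the contradiction

$$
0\ge\int_s^{t_*}q\cdot\Delta f(t,\bar x)\,dt\ge\big(\tfrac\delta2-o(1)\big)\int_{[s,t_*]}(r-s)\,d\mu(r)>0.
$$

The claim shows in particular that the endpoint $1$ is nondegenerate. If $0$ is degenerate, IP holds there. So Theorem 3.1 applies, and the claim forces $\lambda>0$. The growth bound comes from Theorem 3.2 if $0$ is degenerate, and $q$ is bounded otherwise. □

## 6. Remarks

Unbounded multipliers cannot be avoided under the inward pointing condition, and the bounds of Theorem 3.2 cannot be improved in kind. To see this, take a bounded measurable function $a$, a number $R>0$, and the problem

$$
(P2)\qquad
\begin{aligned}
&\text{Minimize}\quad-x_2(1)\\
&\text{subject to}\quad\dot x_1=u,\quad\dot x_2=1+a(t)u,\quad|u|\le R,\\
&\qquad x(0)=0,\quad|x_1(t)|\le x_2(t)\ \text{ for all }t.
\end{aligned}
$$

Here $h=\max\{x_1-x_2,-x_1-x_2\}$. The control $\hat u=0$ satisfies IP, SIP and the inward pointing condition of Corollary 3.1.

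**Proposition 6.1.** *One can choose $a$ and $R$ so that (P2) has a minimizer whose multipliers on $(0,1]$ satisfying (2.9) are exactly the nonnegative multiples of one triple $(1,q,\mu)$. Either of the following can be arranged.*

1. *Given $\kappa\in(0,1)$, we have $ct^{-\kappa}\le|q(t)|\le Ct^{-\kappa}$ for some $c,C>0$.*
2. *Given a concave modulus of continuity $\varpi$, we have $|a(t)-a(s)|\le\varpi(|t-s|)$ and $|q(t)|\ge c\exp\big(c\int_t^1\varpi(s)s^{-1}ds\big)$ for some $c>0$.*

*In case 1, and in case 2 when $\int_0^1\varpi(s)s^{-1}ds=\infty$, every multiplier furnished by Proposition 2.1 or by [1, Theorem 3.1] has $\lambda=0$, and has $q=0$ and $\mu=0$ on $(0,1]$.*

*Proof.* Let $b_0=0$ and $0\le b_j\le b<3/5$. For $j\ge0$ put

$$
T_j=[4^{-j}/2,\,4^{-j}],\qquad W_j=[4^{-j-1},\,4^{-j}/2].
$$

Define three continuous functions on $(0,1]$:

- $a=(-1)^{j+1}b_j$ on $T_j$, and $a$ is affine on each $W_j$;
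- $\theta=(-1)^j$ on $W_j$, $\theta(1)=0$, and $\theta$ is affine on each $T_j$;
- $Q(1)=1$, $Q$ is a constant $Q_j$ on $T_j$, and $Q(1-a\theta)$ is constant on each $W_j$.

On $W_j$ the product $a\theta$ decreases from $b_{j+1}$ to $-b_j$. Thus $Q$ is nonincreasing, and

$$
\frac{Q_{j+1}}{Q_j}=\frac{1+b_j}{1-b_{j+1}}\le\frac{1+b}{1-b}<4.
$$

It follows that $\int_0^tQ\le CtQ(t)$ and that $tQ(t)\to0$ as $t\downarrow0$. Set

$$
\bar x_2(t)=\frac{\int_0^tQ}{Q(t)(1-a(t)\theta(t))},\qquad\bar x_1=\theta\bar x_2,\qquad\bar u=\dot{\bar x}_1,\qquad q=Q\,(-a,1).
$$

The state constraint holds, and the positive contact times form $\bigcup_jW_j$. On $W_j$ the function $q_1+\theta q_2=\theta Q(1-a\theta)$ is constant, while $q$ is constant on $T_j$. Hence $dq=\gamma\,d\mu$ with $\gamma=(\theta,-1)$ and $d\mu=-\dot Q\,dt$.

Since $\gamma\cdot\bar x=0$ on $W_j$, differentiating the identity $q\cdot\bar x=\int_0^tQ$ gives $\dot{\bar x}_2=1+a\bar u$. Equivalently,

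$$
(1-a\theta)\dot{\bar x}_2=1+a\dot\theta\bar x_2.
$$

As $\bar x_2\le Ct$ and $|\dot\theta|\le4/t$, both $\dot{\bar x}_2$ and $\bar u$ are bounded. Choose $R>\|\bar u\|_\infty$, so that the process is admissible.

The Hamiltonian equals $Q(t)$ for all $u$, and $q(1+)=(0,1)$. The process is therefore a normal extremal, and it is a minimizer by Proposition 4.1.

Now let $(\lambda,\tilde q,\tilde\mu)$ be any multiplier on $(0,1]$ satisfying (2.9), so that $\tilde q(1+)=(0,\lambda)$. Because $|\bar u|<R$, (1.1) gives $\dot p=0$ and $\tilde q_1=-a\tilde q_2$. The function $\tilde q$ is constant in the interior of each $T_j$, and has no jump at $1$. Moreover $\tilde q_1+(-1)^j\tilde q_2$ is constant on a neighbourhood of $W_j$. Induction on $j$ gives $\tilde q=\lambda q$, and then $\tilde\mu=\lambda\mu$.

This argument uses (1.1) rather than (2.3) or (2.4), so it also applies to the multipliers of [1]. If $Q$ is unbounded, a bounded $\tilde q$ forces $\lambda=0$.

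For case 1, take $b_j=b$ for $j\ge1$, where $(1+b)/(1-b)=4^\kappa$.

For case 2, take $b_j=c'\varpi(4^{-j})$ for $j\ge1$, with $c'>0$ small, and put $a(0)=0$. By concavity, $|a(t)|\le Cc'\varpi(t)$ and $|\dot a(t)|\le Cc'\varpi(t)/t$. For $s<t$, use the first bound if $t\ge2s$ and the second otherwise. This gives

$$
|a(t)-a(s)|\le Cc'\varpi(t-s)\le\varpi(t-s).
$$

Finally $\log Q_j\ge\sum_{i=1}^jb_i$, which yields the stated lower bound. □

We close with three limitations. CQ is a sufficient condition, and we do not claim that it is necessary. At a degenerate endpoint that is not fixed, we obtain a transversality condition only for first-order $C^{1,1}$ constraints, as in Theorem 3.2(3). Finally, the Dini condition is sharp for the class that allows corners, but Theorem 3.2 does not contain every earlier criterion for boundedness: one smooth constraint needs no time regularity [8], and the results of [6] for Lipschitz time dependence do not assume (3.3).

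## References

[1] M. d. R. de Pinho, M. M. A. Ferreira and F. A. C. C. Fontes. An Euler–Lagrange inclusion for optimal control problems with state constraints. *J. Dynam. Control Systems*, 8:23–45, 2002.

[2] M. d. R. de Pinho and R. B. Vinter. An Euler–Lagrange inclusion for optimal control problems. *IEEE Trans. Automat. Control*, 40:1191–1198, 1995.

[3] M. d. R. de Pinho, M. M. A. Ferreira and F. A. C. C. Fontes. Unmaximized inclusion necessary conditions for nonconvex constrained optimal control problems. *ESAIM Control Optim. Calc. Var.*, 11:614–632, 2005.

[4] M. H. A. Biswas and M. d. R. de Pinho. A maximum principle for optimal control problems with state and mixed constraints. *ESAIM Control Optim. Calc. Var.*, 21:939–957, 2015.

[5] A. Boccia, M. d. R. de Pinho and R. B. Vinter. Optimal control problems with mixed and pure state constraints. *SIAM J. Control Optim.*, 54:3061–3083, 2016.

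[6] A. V. Arutyunov and S. M. Aseev. Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints. *SIAM J. Control Optim.*, 35:930–952, 1997.

[7] M. Palladino and R. B. Vinter. Regularity of the Hamiltonian along optimal trajectories. *SIAM J. Control Optim.*, 53:1892–1919, 2015.

[8] F. Rampazzo and R. B. Vinter. Degenerate optimal control problems with state constraints. *SIAM J. Control Optim.*, 39:989–1007, 2000.

[9] P. Bettiol, A. Bressan and R. B. Vinter. On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples. *SIAM J. Control Optim.*, 48:4664–4679, 2010.

[10] P. Bettiol, H. Frankowska and R. B. Vinter. $L^\infty$ estimates on trajectories confined to a closed subset. *J. Differential Equations*, 252:1912–1933, 2012.

[11] M. M. A. Ferreira, F. A. C. C. Fontes and R. B. Vinter. Nondegenerate necessary conditions for nonconvex optimal control problems with state constraints. *J. Math. Anal. Appl.*, 233:116–129, 1999.

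[12] S. O. Lopes, F. A. C. C. Fontes and M. d. R. de Pinho. An integral-type constraint qualification to guarantee nondegeneracy of the maximum principle for optimal control problems with state constraints. *Systems Control Lett.*, 62:686–692, 2013.

[13] F. A. C. C. Fontes and H. Frankowska. Normality and nondegeneracy for optimal control problems with state constraints. *J. Optim. Theory Appl.*, 166:115–136, 2015.

[14] D. Karamzin and F. L. Pereira. On higher-order state constraints. *SIAM J. Control Optim.*, 61, 2023.

[15] H. J. Sussmann. A Pontryagin maximum principle for systems of flows. In *Recent Advances in Learning and Control*. Springer, London, 2008.

[16] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[17] R. B. Vinter. *Optimal Control*. Birkhäuser, Boston, 2000.

[18] R. B. Vinter and H. Zheng. Necessary conditions for optimal control problems with state constraints. *Trans. Amer. Math. Soc.*, 350:1181–1204, 1998.

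[19] J. Bolte, A. Daniilidis and A. Lewis. Tame functions are semismooth. *Math. Program.*, 117:5–19, 2009.
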